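# How Far Can Gradient Tracking Improve the AsySPA? Inexactness and Sharp Rates Over Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asynchronous subgradient-push algorithm (AsySPA) of Zhang and You is exact for nonsmooth convex problems over digraphs. They left open whether the same holds for the ASY-SONATA, which uses gradient tracking and is faster on smooth problems. We show that it does not. Fix any strongly connected digraph with at least two nodes, any admissible weights, and any common nonincreasing stepsizes that vanish and are not summable. Then the ASY-SONATA solves a scalar Lipschitz convex problem from every common initial point and under every bounded schedule *if and only if* the objective is differentiable outside its solution set. The failing schedules have no transmission delays.

For $\nu$-Hölder gradients, $0\le\nu<1$, and a large enough fixed bound on the asynchrony, its worst-case error after $K$ updates is $\Theta(K^{-\nu})$ with the best bounded nonincreasing stepsizes. The same holds for asynchronous push-pull on two nodes. The AsySPA with the best constant base stepsize has error $\Theta(K^{-(1+\nu)/(2+\nu)})$, which is smaller exactly when $\nu<(\sqrt5-1)/2$. Finally, if links preserve message order, an asynchronous Push-DIGing attains $O(K^{-(1+\nu)/2})$ without the counter of the AsySPA.

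## I. Introduction

We consider the minimization of a sum of convex functions over a digraph, where each node knows one summand and updates at its own pace. The AsySPA [1] solves this problem exactly by using a counter to equalize the cumulative stepsizes of the nodes. It needs no smoothness, but it converges sublinearly. This paper determines how much can be gained by replacing the counter with gradient tracking.

### A. Adaptive stepsizes versus gradient tracking

In a tracking algorithm, each node adds its new gradient to a circulating variable and subtracts its previous one. The network then always carries one gradient per node, regardless of the update rates. The ASY-SONATA [2] and the asynchronous push-pull gradient algorithm (APPG) [3] use this idea to converge linearly on smooth strongly convex problems. The APPG is the improvement of the AsySPA to which [1] refers.

Tracking might therefore seem to make the counter unnecessary. However, every subgradient now enters the iteration twice, with opposite signs, and a schedule can give the second occurrence more influence than the first. This is harmless if consecutive gradients are close. Near a point of nondifferentiability, they need not be close for any stepsize.

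### B. Literature review

Subgradient-push is due to [4]. Its direct asynchronous implementation minimizes a reweighted objective [5], a bias that [1] removes. The failure found here is of another kind, since it occurs even if only one local function is nonzero.

Whether the ASY-SONATA applies to nonsmooth convex functions is raised in [1, Section I-B]. The guarantees in [2], [3] assume Lipschitz gradients. The closest positive result that we know is [7], which proves convergence of synchronous subgradient tracking on nonsmooth problems over undirected graphs, assuming bounded iterates. Recent work on the limits of tracking concerns smooth functions. It includes exact rates under strong convexity [8] and the failure of linear speedup for stochastic push-pull over time-varying digraphs [9]. We know of no earlier nonsmooth counterexample or sharp Hölder rate for asynchronous tracking.

Several of our tools have precedents. Long phases with frozen variables appear in a counterexample for primal-dual methods in [10]. Lemma 1 is a standard ergodicity argument, in the spirit of [4], [11]. Our treatment of Hölder gradients follows [12]. The lower bound for the AsySPA uses the tradeoff between progress and disagreement from [13]. Synchronous Push-DIGing is due to [6].

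### C. The paper contribution and organization

Firstly, we characterize the scalar problems on which the ASY-SONATA is exact. Any nonoptimal point of nondifferentiability between the initial point and the solution set can stop it, on every strongly connected digraph (Theorem 1).

Secondly, we prove the following worst-case rates for $0\le\nu<1$. The upper bounds hold in every dimension and on every strongly connected digraph, with a constant stepsize chosen from $K$ and $\nu$. The lower bounds use scalar problems and a large enough fixed bound on the asynchrony.

| Algorithm | Error after $K$ updates | Restrictions |
|---|---|---|
| ASY-SONATA | $\Theta(K^{-\nu})$ | Lower bound for common nonincreasing stepsizes at most $1$ |
| APPG | $\Theta(K^{-\nu})$ | Lower bound for the same stepsizes, on two nodes |
| AsySPA | $\Theta(K^{-(1+\nu)/(2+\nu)})$ | Constant base stepsize |
| Asynchronous Push-DIGing | $O(K^{-(1+\nu)/2})$ | Links preserve message order |

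Section II gives the model, and Section III gives consensus estimates. Section IV constructs the failing schedules. Section V establishes the rates, and Section VI concludes. Three proofs are placed in the appendices.

**Notation:** $\nabla f_i$ is an arbitrary fixed selection of subgradients, and $\|\cdot\|$ is the Euclidean norm. The positive constants $c,C$ may change from line to line. They may depend on the digraph, the weights, the schedule bound $b$ and $\nu$, but not on $K$, the dimension or the stepsizes.

## II. Problem Formulation

### A. The problem and the schedules

The $n$ nodes minimize $f=\sum_{i=1}^nf_i$ from a common initial point $x^0$. Let $f^\star$ and $\mathcal X^\star$ be the optimal value and the solution set. The set $\mathcal N^i_{\rm out}$ of out-neighbors of $i$ includes $i$.

**Assumption 1.**

(a) The digraph is strongly connected and $n\ge2$.

(b) Each $f_i$ is convex with subgradients of norm at most $1$, and $\mathcal X^\star\neq\emptyset$.

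(c) The stepsizes $\gamma(1),\gamma(2),\dots$ are positive and nonincreasing.

At *event* $k\ge1$, one node $i(k)$ reads some messages and evaluates $g(k)=\nabla f_{i(k)}(q(k))$ at its current estimate $q(k)$. It uses the stepsize $\gamma(k)$ and sends a message to each out-neighbor. The initializations are the events $1-n,\dots,0$, at which $q(k)=x^0$ and $\gamma(k):=\gamma(1)$. We write $k^-$ and $k^+$ for the previous and next events of the same node, and set $g(k^-)=0$ for $k\le0$. A node reads its own message at its next event.

A schedule is:

- *$b$-bounded* if every node occurs among any $b$ consecutive events and every message is read within $b$ events;
- *ordered* if no message is read before an earlier message on the same link;
- *delay-free* if every message is read at the next event of its receiver.

A schedule is *bounded* if it is $b$-bounded for some $b$. Bounded schedules satisfy the timing assumptions of [1]–[3].

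### B. The algorithms

The tracking algorithms compute
$$y(k)=(\text{sum of the shares read at event }k)+g(k)-g(k^-)$$
and send the *share* $a_{ji}y(k)$ to each $j\in\mathcal N^i_{\rm out}$, where $i=i(k)$. Unless stated otherwise, $a_{ji}=1/|\mathcal N^i_{\rm out}|$. The unread shares always add up to the sum of the latest subgradients of the nodes. We call this *conservation*.

**ASY-SONATA** [2]. Admissible weights are a row-stochastic $(w_{ij})$ and a column-stochastic $(a_{ij})$ whose $(i,j)$ entries are positive exactly when $i\in\mathcal N^j_{\rm out}$. Let $z_i$ be the share that node $i$ keeps. At event $k$, it performs
$$v_i\leftarrow x_i-\gamma(k)z_i,\qquad x_i\leftarrow\sum_jw_{ij}v_j,\qquad q(k)=x_i,\qquad z_i\leftarrow a_{ii}y(k),$$
where $v_j$, $j\ne i$, is the last value read from $j$. It sends $v_i$ with the shares. Initially $v_i=x_i=x^0$, and the node keeps all of $z_i=\nabla f_i(x^0)$. This is the initialization of [2] with the origin placed at $x^0$. The running sums used in [2] make all its schedules ordered.

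**APPG** [3]. A message consists of a *position* and a share. The estimate $q(k)$ is the average of the positions read, and the position sent is $q(k)-\gamma(k)y(k)$. The initial positions are $x^0$.

The other two algorithms use push-sum. Node $i$ first sends $(x^0,1)/|\mathcal N^i_{\rm out}|$. At event $k$, it adds the pairs read to obtain $(X,\phi(k))$, sets $q(k)=X/\phi(k)$, and sends $(X-p(k),\phi(k))/|\mathcal N^i_{\rm out}|$.

**AsySPA** [1]. Each node also sends a counter $l_i$, initially $1$, which it resets at each event to one plus the largest counter read. With a constant base stepsize $\gamma$, one has $p(k)=\gamma\,\Delta l(k)g(k)$, where $\Delta l(k)\ge1$ is the increase of the counter.

**Asynchronous Push-DIGing.** There is no counter, and $p(k)=\gamma y(k)$.

## III. Consensus and Tracking Under Bounded Schedules

Consider a particle that leaves an event of node $i$ with the share for $j$ with probability $a_{ji}$, and moves to the event at which that share is read. At an initialization of the ASY-SONATA, it follows the kept share. Let $Q_{kt}$ be the probability that a particle started at $t$ visits $k$. By linearity,
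$$y(k)=\sum_{t\le k}Q_{kt}\big(g(t)-g(t^-)\big).\tag{1}$$

**Lemma 1.** Under Assumption 1, there is $\lambda\in(0,1)$ such that the following hold for all $b$-bounded schedules.

(a) For $k\ge1$ there is $\psi_k\in[c,1]$ with $|Q_{kt}-\psi_k|\le C\lambda^{k-t}$ for all $t\le k$. Hence, if $S(k)$ is the sum of the latest subgradients after event $k$,
$$\|y(k)-\psi_kS(k)\|\le C\sum_{t\le k}\lambda^{k-t}\|g(t)-g(t^-)\|.\tag{2}$$
In particular, $\|y(k)\|\le C$.

(b) For the ASY-SONATA and the APPG, there are $\hat\gamma(t)\in[0,\gamma(t)]$, with $\hat\gamma(t)\ge c\gamma(t+b)$ for $t\ge1$, such that $\bar x(k)=x^0-\sum_{t<k}\hat\gamma(t)y(t)$ satisfies
$$\|q(k)-\bar x(k)\|\le C\sum_{t<k}\lambda^{k-t}\gamma(t)\|y(t)\|.$$

(c) For the push-sum algorithms, $\bar x(k)=x^0-\frac1n\sum_{1\le t<k}p(t)$ satisfies
$$\|q(k)-\bar x(k)\|\le C\sum_{1\le t<k}\lambda^{k-t}\|p(t)\|.$$

*Proof.* (a) Let $H=4nb$. By strong connectivity and the self-loops, a particle started at least $H$ events before $t'$ visits $t'$ with probability at least $c$.

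Fix $k\ge t'$. Every $Q_{kt}$ with $t<t'$ is a convex combination of the $Q_{kl}$ with $t'\le l<t'+b$. If $t\le t'-H$, the coefficient of $Q_{kt'}$ is at least $c$. So the oscillation of $Q_{kt}$ shrinks by the factor $1-c$ in every $H+b$ steps backward. Take $\psi_k=Q_{k1}$ for $k>H$ and $\psi_k=1$ otherwise. Then (2) follows from (1) by telescoping.

(b) Both algorithms have the form
$$q(k)-x^0=\sum_{k-3b\le t<k}W_{kt}\big(q(t)-x^0-\gamma'(t)y(t)\big).$$
For $t\ge1$, we have $\gamma'(t)=\gamma(t)$ in the APPG and $\gamma'(t)=a_{i(t)i(t)}\gamma(t^+)$ in the ASY-SONATA. For $t\le0$, we have $0\le\gamma'(t)\le\gamma(1)$. The nonzero $W_{kt}$ are at least $c$. The row sums are at most $1$, and equal $1$ for $k>3b$.

Thus $q(k)=x^0-\sum_{t<k}P_{kt}\gamma'(t)y(t)$, where $P_{kt}$ is the probability that the backward walk defined by $W$ visits $t$ from $k$. The argument of (a), with time reversed, gives $|P_{kt}-\pi_t|\le C\lambda^{k-t}$, where $\pi_t\in[0,1]$ and $\pi_t\ge c$ for $t\ge1$. Put $\hat\gamma(t)=\pi_t\gamma'(t)$.

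(c) We have $\phi(k)=\sum_{t\le0}Q_{kt}\in[c,n]$ and $q(k)=x^0-\sum_{1\le t<k}Q_{kt}p(t)/\phi(k)$. By (a), $|Q_{kt}/\phi(k)-1/n|\le C\lambda^{k-t}$. ∎

## IV. Inexactness of the ASY-SONATA

**Theorem 1.** Let Assumption 1 hold for a scalar problem, with $\gamma(k)\to0$ and $\sum_k\gamma(k)=\infty$. Consider the ASY-SONATA with any admissible weights.

(a) Suppose that $f$ is not differentiable at a point $x^\circ$ strictly between $x^0$ and $\mathcal X^\star$. Then some bounded delay-free schedule gives
$$\liminf_{k\to\infty}f(q(k))\ge f(x^\circ)>f^\star.$$
If $f$ is differentiable on the open half-line from $x^\circ$ that contains $x^0$, then $q(k)\to x^\circ$ under this schedule.

(b) If $f$ is differentiable outside $\mathcal X^\star$, then $\operatorname{dist}(q(k),\mathcal X^\star)\to0$ for every $x^0$ and every bounded schedule.

The construction combines two operations. Freezing one node lets the others copy its value with an arbitrarily small loss. Activating one node repeatedly near a jump of its derivative moves its value uphill.

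Throughout this section, schedules are delay-free. Let $m_i$ be the sum of the unread shares sent to $i$ by other nodes. Conservation reads
$$\sum_i(z_i+m_i)=\sum_i\nabla f_i(x_i).\tag{3}$$

### A. Two key technical lemmas

We designate one node $j$ as the *leader* and call $\ell=v_j$ the *level*. A *scale* $\Gamma$ is an upper bound on all future stepsizes. The *size* of node $i$ is
$$\max\{|x_i-\ell|/\Gamma,\ |v_i-\ell|/\Gamma,\ |z_i|,\ |m_i|\}.$$
In a *stage*, the leader is frozen. The other nodes, called *running* nodes, are activated in repeated sweeps with a fixed order.

**Lemma 2.** There is $C_0\ge1$, depending only on the weights, with the following property. For all $B$, $\eta\in(0,1)$ and $N_0\ge1$, there is $N$ such that any stage whose running nodes start with size at most $B$ can be stopped after between $N_0$ and $N$ sweeps, with all running nodes of size at most $C_0$, so as to achieve (a). If the stepsizes of these $N$ sweeps are at least $\Gamma/2$, it can instead be stopped in the same way so as to achieve (b).

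(a) Some running node has $v_i\ge\ell-\eta\Gamma$.

(b) Either some running node has $v_i\ge\ell+\eta\Gamma$ (*gain*), or all running nodes have size at most $C_0\eta$ (*rest*).

*Proof.* Normalize $\ell=0$ and $\Gamma=1$. After $t$ sweeps, collect the variables $(z_i,m_i)$ of the running nodes in $\mathbf u(t)$, their $(x_i,v_i)$ in $\mathbf x(t)$, and their subgradients in $\mathbf g(t)$. There are fixed matrices such that
$$\begin{aligned}\mathbf u(t+1)&=M\mathbf u(t)+E\big(\mathbf g(t+1)-\mathbf g(t)\big),\\ \mathbf x(t+1)&=M'\mathbf x(t)-E'D(t)\mathbf z(t),\end{aligned}\tag{4}$$
where $\mathbf z=(z_i)$ and the diagonal matrix $D(t)$ contains the stepsizes of sweep $t+1$.

The matrix $M$ is column-substochastic, and a positive fraction of every share reaches the leader within $n$ sweeps. The matrix $M'$ is row-substochastic, and every coordinate gives positive weight to the frozen value within $2n$ sweeps. So both have spectral radius less than $1$. Since $\mathbf g$ is bounded, there is $t_0\ge N_0$, depending on $B$, after which $\mathbf u$ and $\mathbf x$ are bounded by a constant that depends only on the weights.

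Sum the first line of (4) over any interval $I\subset[t_0,\infty)$ and invert $\mathrm{Id}-M$. This bounds $\sum_I\mathbf u(t)$ uniformly in $I$. The entries of $D(t)$ are monotone and lie in $[0,1]$, so summation by parts bounds $\sum_ID(t)\mathbf z(t)$. The second line then gives
$$\Big|\sum_{t\in I}v_i(t)\Big|\le C_1$$
for every running node, with $C_1$ depending only on the weights. Fix $I$ starting at $t_0$, with length $T\ge C_1/\eta$ divisible by $3$. Averaging over $I$ proves (a).

If no gain occurs in $I$, then $\sum_I|v_i(t)|\le2\eta T+C_1\le3\eta T$. Hence there are three consecutive times $t-1,t,t+1$ in $I$ at which all $|v_i|$ are at most $9n\eta$. At time $t$:

- $x_i(t)$ is a convex combination of such values and $0$, so $|x_i(t)|\le9n\eta$.
- $v_i(t+1)=x_i(t)-D_{ii}(t)z_i(t)$ gives $|z_i(t)|\le36n\eta$.
- $m_i(t)=\sum_l(a_{il}/a_{ll})z_l(t)$, where $l$ ranges over the nodes after $i$ in the sweep.

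Stopping at $t$ gives rest. ∎

Fix numbers $\beta_1,\dots,\beta_n$ with $\beta=\sum_i\beta_i>0$, and fix $\Delta\in(0,2]$. In the rest of this section, constants may depend on them. The problem has a *$(\delta,r,R)$-kink* if
$$|\nabla f_i-\beta_i|\le\delta\ \text{ on }(r,R]\text{ for all }i,\qquad|\nabla f_1-(\beta_1-\Delta)|\le\delta\ \text{ on }[-R,-r).$$

**Lemma 3.** There are $\theta\in(0,1)$, $\delta\in(0,1/2]$ and an integer $J$ with the following property. Suppose that:

- the problem has a $(\delta,r,R)$-kink with $r\le\delta\Gamma$ and $\Gamma\le\delta R$;
- $|x_i/\Gamma-\theta|$, $|v_i/\Gamma-\theta|$ and $|z_i|$ are at most $\delta$ for all $i$, and $|m_i|\le\delta$ for $i\ne1$;
- the next $J$ stepsizes lie in $[(1-\delta)\Gamma,\Gamma]$.

Then $J$ consecutive activations of node $1$ give $v_1\ge\theta\Gamma$.

*Proof.* Normalize $\Gamma=1$, and put $w=w_{11}$ and $a=a_{11}$, both in $(0,1)$. Consider first the ideal case $\delta=0$, in which (3) gives $m_1=\beta$. Let $x_1=\theta+\xi_t$ and $z_1=\zeta_t$ after $t$ activations. Then $\xi_1=0$, $\zeta_1=a\beta$, and
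$$\xi_{t+1}=w(\xi_t-\zeta_t),\qquad\zeta_{t+1}=a(\zeta_t+G_{t+1}-G_t),\tag{5}$$
where $G_t=\beta$ if $\theta+\xi_t>0$ and $G_t=\beta-\Delta$ otherwise. Solving gives
$$\zeta_t=aG_t-a(1-a)\sum_{l=1}^{t-1}a^{t-1-l}G_l.$$
Thus $\zeta_t\ge\kappa:=\min\{a\beta,\,a(1-a)\Delta\}$ whenever $t$ begins a run of positive values of $\theta+\xi_t$.

Choose $\theta\in(0,w\kappa)$ such that $\theta+\xi_t\ne0$ for all $t$. This excludes only countably many values, because $\xi_t$ depends on $\theta$ only through the finite pattern $G_1,\dots,G_{t-1}$.

Suppose that $\xi_t\le0$ for all $t$. If $t$ begins a positive run, then $\theta+\xi_{t+1}\le\theta-w\kappa<0$. So $\xi_t<-\theta$ for at least one of any two consecutive indices, and $\sum_t\xi_t=-\infty$. But $\zeta_t$ and $\xi_t$ are bounded, and summing (5) shows that their partial sums are bounded too. This contradiction yields $J$ with $\xi_J>0$. At that time, $v_1=\theta+\xi_J/w>\theta$.

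For $\delta>0$, (3) gives $m_1=\beta+O(\delta)$. The first $J$ ideal points are nonzero. By induction, for small $\delta$ the actual points lie in the corresponding intervals of the kink, and all variables are within $O(\delta)$ of their ideal values. The strict inequality persists. ∎

**Example 1.** Let $w=a=1/2$ and $\gamma=1$. Let $f_1$ have slope $1$ to the right of $0$ and slope $1/4$ just to the left, and let the other functions vanish. From the ideal state at $1/8$, node $1$ visits
$$1/8,\quad-1/8,\quad1/16,\quad-1/16,\quad9/64,$$
and ends with $v_1=5/32>1/8$. It has moved to the right although every subgradient it evaluated was positive.

### B. A schedule that blocks the iterates

**Lemma 4.** Let Assumption 1 hold, and let the problem have a $(\delta,r,R)$-kink with $\delta$ from Lemma 3.

(a) There are $b$ and $C$, depending only on the weights, the $\beta_i$ and $\Delta$, with the following property. If $\gamma(1)\le\delta\min\{R,x^0\}$, then some $b$-bounded delay-free schedule gives $q(k)\ge-C\gamma(1)$ whenever $\delta\gamma(k)\ge r$.

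(b) If $r=0$, $x^0>0$ and $\gamma(k)\to0$, then some bounded delay-free schedule gives $\liminf_kq(k)\ge0$.

*Proof.* Call a state *tame* if all nodes have size at most $B$ and the leader satisfies $|x_j-v_j|\le B_0\Gamma$ and $|z_j|\le B_0$. The constants are fixed in Step 3. We construct rounds that preserve tameness and
$$\ell\ge\theta\Gamma,\tag{6}$$
as long as $r\le\delta\Gamma$ and $\Gamma\le\delta R$.

Choose $\eta_3=\delta/(6C_0)$ and $\eta_s=\eta_{s+1}/(3C_0)$ for $s=2,1$. Let $L$ be $J$ plus the number of events in three stages of maximal length, as given by Lemma 2 for $B$, these thresholds and $N_0=1$.

**Step 1: Nearly constant stepsizes.** Suppose that the next $L$ stepsizes are at least $(1-\delta)\Gamma$. Run stages with successive leaders $(j,1)$ if $j\ne1$, and $(1,2,1)$ if $j=1$. Apply Lemma 2(b) with $\eta_s$ in stage $s$.

If stage $s$ gives a gain, end the round and make the gaining node the leader. The level has changed by at least
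$$\Big(\eta_s-C_0\sum_{s'<s}\eta_{s'}\Big)\Gamma\ge0.$$

Otherwise every stage gives rest. All $x_i,v_i$ are then within $3C_0\eta_3\Gamma=\delta\Gamma/2$ of the original level. All $|z_i|$, and all $|m_i|$ with $i\neq1$, are at most $\delta$. If $v_1\ge\theta\Gamma$, end the round. If not, the original level lies in $[\theta\Gamma,(\theta+\delta/2)\Gamma]$, and we apply Lemma 3. In both cases (6) holds with leader $1$.

**Step 2: Falling stepsizes.** In the remaining case, run one stage using Lemma 2(a) with $N_0=L$ and $\eta=\theta\delta$. Make the resulting node the leader. All later stepsizes are below $(1-\delta)\Gamma$, which becomes the new scale. The new level is at least $\theta(1-\delta)\Gamma$, so (6) holds.

**Step 3: Tameness and boundedness.** If all stages of a round give rest, (3) bounds all sizes by $2n$. After at most $J$ more events, they are bounded by a constant $B_1$ that depends only on $n$ and $J$. Set
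$$B_0=\max\{4C_0,B_1\},\qquad B=2B_0+n+2nC_0.$$
After any other stage, a running node becomes the leader and the scale shrinks by at most one half. The nodes that were running then have size at most $4C_0$. The former leader has size at most $B$, by its previous bounds and (3). Thus every stage starts in a tame state. Since $B_0$ and $B$ do not depend on the stage lengths, the choice of constants is not circular.

Rounds have bounded length. A round either activates every node, or activates all nodes except the leader and then changes the leader. Hence any two consecutive rounds activate every node. A bounded number of events from a tame state keeps all estimates within $C\Gamma$ of the level, so $q(k)\ge-C\Gamma$ throughout a round.

**Step 4: Initialization.** For (a), the initial state is tame with $\Gamma=\gamma(1)$ and satisfies (6). Once $\delta\Gamma<r$, all later events have $\delta\gamma(k)<r$, and we continue cyclically.

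For (b), fix $0<\Gamma\le\min\{\delta R,x^0\}$. Freeze node $1$ from the start. Sweep the others until the stepsizes are at most $\Gamma$, and then until their sizes are at most $C_0$. Since $x_1=v_1=x^0$ still holds, this state is tame and satisfies (6). The finite prefix does not affect boundedness of the schedule. As $\gamma(k)\to0$, Step 2 occurs infinitely often, so $\Gamma\to0$. ∎

*Proof of Theorem 1.* We first show that if $f$ is differentiable with $f'>0$ on $(u,\infty)$, then every bounded schedule gives
$$\limsup_kq(k)\le u.\tag{7}$$
By Lemma 1, both $q(k)-\bar x(k)$ and $\bar x(k+1)-\bar x(k)$ tend to $0$. Fix $\epsilon>0$. Each $f_i'$ is continuous, monotone and bounded on $[u+\epsilon/2,\infty)$, hence uniformly continuous there. By (2), $y(k)-\psi_kf'(\bar x(k))\to0$ along the events with $\bar x(k)\ge u+\epsilon$. At all late events of this kind, $\bar x$ falls by at least a fixed multiple of $\gamma(k+b)$. Since these stepsizes are not summable, $\limsup_k\bar x(k)\le u+\epsilon$. This proves (7).

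Part (b) follows from (7) and its mirror image.

For (a), translate, reflect and relabel so that $x^\circ=0<x^0$ and $f_1$ is not differentiable at $0$. Let $\beta_i$ be the right derivative of $f_i$ at $0$, and let $\Delta$ be the jump of $f_1'$ there. Then $\beta>0$, and the problem has a $(\delta,0,R)$-kink for small $R$. Lemma 4(b) gives the first claim, and (7) gives the second. ∎

## V. Sharp Convergence Rates

Let $\mathcal F_0$ consist of the problems, in any dimension, that satisfy Assumption 1(b) and $\operatorname{dist}(x^0,\mathcal X^\star)\le1$. For $0<\nu<1$, the class $\mathcal F_\nu$ further requires
$$\|\nabla f_i(x)-\nabla f_i(x')\|\le\|x-x'\|^\nu\quad\text{for all }i,x,x'.$$
Let $\mathcal E_K$ be the average of $f(q(k))-f^\star$ over $K/2<k\le K$. Assumption 1 is in force throughout, and statements about $\mathcal E_K$ are for all sufficiently large $K$.

### A. The ASY-SONATA and the APPG

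The APPG needs a different blocking schedule.

**Lemma 5.** There are absolute constants $\delta>0$, $b$ and $C$ with the following property. Let $n=2$ and $f_2=0$, and let $f_1'=1$ on $(r,\infty)$ and $f_1'=1/4$ on $[-R,-r)$. If $\gamma(1)\le\delta\min\{R,x^0\}$, then some $b$-bounded ordered schedule makes the APPG satisfy $q(k)\ge-C\gamma(1)$ whenever $\delta\gamma(k)\ge r$.

*Proof.* See Appendix A. ∎

**Theorem 2.** Fix the digraph and admissible weights, and let $0\le\nu<1$.

(a) There are $b_0$ and $c>0$ such that, for every $K$, some scalar problem in $\mathcal F_\nu$ has the following property. For every nonincreasing stepsize sequence with $\gamma(1)\le1$, some $b_0$-bounded delay-free schedule makes the ASY-SONATA satisfy
$$\min_{k\le K}f(q(k))-f^\star\ge cK^{-\nu}.$$
The same holds for the APPG on two nodes with an ordered schedule. For $\nu=0$, neither the problem nor the schedule depends on $K$.

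(b) With $\gamma(k)\equiv K^{\nu-1}$, both algorithms satisfy $\mathcal E_K\le CK^{-\nu}$ on $\mathcal F_\nu$ under every $b$-bounded schedule.

*Proof.* (a) Let $\sigma=c_1K^{-\nu}$, where $c_1<1/4$ is a small constant. Let $r=\sigma^{1/\nu}$ if $\nu>0$, and $r=0$ otherwise. Define a convex function $\Phi$ by $\Phi(-1/2)=0$ and
$$\Phi'=0\text{ on }(-\infty,-\tfrac12],\qquad\Phi'=\tfrac14\text{ on }[-\tfrac14,-r),\qquad\Phi'=1\text{ on }(r,\infty),$$
interpolating $\Phi'$ linearly in the gaps. Take $f_1=\sigma\Phi$, $f_i=0$ for $i\neq1$, and $x^0=1/2$. For $\nu>0$, the two ramps contribute at most $\sigma$ and $3/4$ to the Hölder constant. So the problem belongs to $\mathcal F_\nu$.

Running either algorithm on $\sigma\Phi$ gives the same estimates as running it on $\Phi$ with stepsizes $\sigma\gamma(k)$. For small $c_1$, Lemma 4(a) or Lemma 5 applies with $R=1/4$. It gives $q(k)\ge-C\sigma$ as long as $\delta\sigma\gamma(k)\ge r$.

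All later rescaled stepsizes are below $r/\delta$. By Lemma 1(a) and (b), for every $k\le K$,
$$q(k)\ge-C(\sigma+Kr)\ge-2Cc_1\ge-1/4,$$
provided that $c_1$ is small. Hence $f(q(k))-f^\star\ge\sigma\Phi(-1/4)=\sigma/32$.

(b) See Appendix B. ∎

### B. A generalized subgradient method with positive weights

We analyze the push-sum algorithms through a Hölder version of the generalized subgradient method in [1]. For a problem in $\mathcal F_\nu$, fix $x^\star\in\mathcal X^\star$ with $\|x^0-x^\star\|\le1$. Choose $g_i^\star\in\partial f_i(x^\star)$ with $\sum_ig_i^\star=0$, and put $d(k)=g(k)-g^\star_{i(k)}$.

**Lemma 6.** Let the schedule be $b$-bounded, $\gamma\le1$, $\mu\in(0,1)$ and $\chi\in\{0,1\}$. Suppose that $u(k+1)=u(k)-\gamma\omega_kd(k)$, where $\omega_k\in[c,C]$, $\|u(1)-x^\star\|\le C$, and
$$\|q(k)-u(k)\|\le C\varepsilon_k,\qquad\varepsilon_k:=\gamma\Big(\chi+\mu^k+\sum_{t=1}^k\mu^{k-t}\|d(t)\|\Big).$$
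Then, with a constant that also depends on $\mu$,
$$\mathcal E_K\le C\Big(\frac1{\gamma K}+\gamma^{\frac{1+\nu}{1-\nu}}+\chi\gamma^{1+\nu}\Big).$$

*Proof.* See Appendix C. ∎

**Theorem 3.** Let $0\le\nu<1$. With the base stepsize $\gamma=K^{-1/(2+\nu)}$, the AsySPA satisfies
$$\mathcal E_K\le CK^{-(1+\nu)/(2+\nu)}$$
on $\mathcal F_\nu$ under every $b$-bounded schedule. If $b\ge2n$, no constant base stepsize gives a better worst-case order.

*Proof.* By [1, Lemma 1(c)], the increments $\Delta l(k)$ and the differences between counters are at most $C$. Put
$$u(k)=\bar x(k)+\frac\gamma n\sum_il_ig_i^\star,$$
with the counters taken just before event $k$. Then $u(k+1)=u(k)-\gamma\Delta l(k)d(k)/n$. Lemma 1(c) and $\sum_ig_i^\star=0$ give $\|q(k)-u(k)\|\le C\gamma$. Lemma 6 with $\chi=1$ proves the upper bound.

For the lower bound, repeat the activations $1,1,2,\dots,n$ without delays, from $x^0=1$. Let $\Psi(0)=0$ and $\Psi'(x)=\frac14\operatorname{sign}(x)\min\{|x|,1\}^\nu$. In the two problems below, unspecified functions vanish.

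First take $f_1=\sigma\Psi$ with $\sigma=c\min\{1,1/(\gamma K)\}$. By Lemma 1(c), the estimates move by at most $C\sigma\gamma K\le1/2$ for small $c$. So $\mathcal E_K\ge c\min\{1,1/(\gamma K)\}$.

Next take $f_1=x/2$ and $f_2=\Psi-x/2$. In each pair of consecutive activations of node $1$, the estimates differ by $p(k)/\phi(k)\ge\gamma/(2n)$. One of them has absolute value at least $\gamma/(4n)$. So $\mathcal E_K\ge c\min\{1,\gamma^{1+\nu}\}$.

The larger of the two bounds is at least $cK^{-(1+\nu)/(2+\nu)}$. ∎

**Remark 1.** One has $(1+\nu)/(2+\nu)>\nu$ exactly when $\nu<(\sqrt5-1)/2$. Below this threshold, no stepsize sequence covered by Theorem 2(a) lets the ASY-SONATA or the APPG match the worst-case rate of the AsySPA. Above it, both improve on the AsySPA with a constant base stepsize.

### C. Improving the AsySPA on ordered links

The blocking schedules exploit the averaging of positions, which lets a transient value of one node replace the values of the others. With push-sum and ordered links, every subgradient instead receives a positive total weight.

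**Theorem 4.** Let $0\le\nu<1$ and $\gamma=K^{-(1-\nu)/2}$. The asynchronous Push-DIGing satisfies
$$\mathcal E_K\le CK^{-(1+\nu)/2}$$
on $\mathcal F_\nu$ under every $b$-bounded ordered schedule.

*Proof.* Regroup (1) by subgradients. Lemma 1(a) and $\sum_ig_i^\star=0$ give
$$y(k)=e(k)+\sum_{t=1}^k(Q_{kt}-Q_{kt^+})d(t),$$
where $\|e(k)\|\le C\lambda^k$ and $|Q_{kt}-Q_{kt^+}|\le C\lambda^{k-t}$. Define
$$\omega_t=\frac1n\sum_{k\ge t}(Q_{kt}-Q_{kt^+}),\qquad u(k)=x^0-\frac\gamma n\sum_{t\ge1}e(t)-\gamma\sum_{t=1}^{k-1}\omega_td(t).$$
Then $|\omega_t|\le C$. Summing geometric tails and using Lemma 1(c) gives $\|q(k)-u(k)\|\le C\varepsilon_k$ with $\chi=0$ and $\mu=\sqrt\lambda$. By Lemma 6, it remains to show $\omega_t\ge c$.

Start particles at $t$ and $t^+$, and let them follow the same random sequence of nodes. The number $n\omega_t$ is the limit, as $T\to\infty$, of the expected difference between their numbers of visits up to event $T$. Since the schedule is ordered, the first particle completes each hop no later than the second. Hence $\omega_t\ge0$. With probability at least $1/n$, the first hop is a self-loop, which leaves the particles at $t^+$ and $t^{++}$. Therefore
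$$\omega_t\ge\omega_{t^+}/n.\tag{8}$$

Let $t'$ be a later event of the same node. The sum of $n\omega_l$ over the events $l\in[t,t')$ of that node is
$$\sum_{t\le k<t'}Q_{kt}+\sum_{k\ge t'}(Q_{kt}-Q_{kt'})\ge\frac{t'-t}b-C,$$
because a particle hops at least once in every $b$ events. The right side is at least $1$ for some $t'\le t+C$. By (8), every term of this sum of weights is at most $C\omega_t$. Thus $\omega_t\ge c$. ∎

**Remark 2.** This is the rate of the centralized nonaccelerated gradient method [12]. It matches Theorem 3 for nonsmooth problems and is strictly better for every $\nu>0$. All blocking schedules in this paper are ordered, so Theorem 4 applies to them.

## VI. Conclusions

The ASY-SONATA and the APPG do not retain the exactness of the AsySPA on nonsmooth convex problems. Under the stepsize rules considered, they improve its worst-case rate only above the Hölder exponent $(\sqrt5-1)/2$. On ordered links, tracking combined with push-sum improves it for every $0<\nu<1$.

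The blocking schedules depend on the problem and the stepsizes. Our lower bounds do not cover random activations or stepsizes driven by separate local clocks, and we have not optimized the dependence on $n$ and $b$.

## Appendix A: Proof of Lemma 5

Choose $\delta$ small and then an integer $N$ large. All constants in $O(\cdot)$ are absolute. An event is *solo* if the node reads only its own message. A *run* of a node consists of:

1. one event that reads all pending messages from the other node except the last $N^2$;
2. $N$ events that read the remaining ones, $N$ at a time and in order;
3. $2N^2$ solo events.

A state is *ready*, with scale $\Gamma$ and level $\ell$, if:

- node $2$ has read all messages of node $1$;
- the last $N^2$ messages of node $2$ are unread by node $1$, have positions within $\Gamma/N$ of $\ell$, and have shares of total absolute value at most $1/N$;
- all other unread positions, including the one kept by node $1$, are within $2\Gamma$ of $\ell$.

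We maintain readiness and $\ell\ge\Gamma/4$ while $r\le\delta\Gamma$. Initially, take $\Gamma=\gamma(1)$. Let node $2$ read the initial message of node $1$ and perform $2N^2$ solo events. Its tracker halves at each solo event, so the state is ready with $\ell\ge x^0-\Gamma\ge\Gamma/4$.

**Step 1: Passing the level back and forth.** Normalize $\Gamma=1$. A round begins with a run of node $1$. Its first position is $\ell+O(1)$, and its first tracker is $O(1)$ by conservation. The next $N$ estimates are $\ell+O(1/N)>r$, so its gradient equals $1$ at all of them. The tracker then halves at each event, up to errors of total size $1/N$. Consequently, all its solo messages have positions $\ell+O(1/N)$ and shares of total absolute value $O(1/N)$.

Next perform a run of node $2$. Its first estimate is $\ell+O(1/N)$, since at most $N+1$ of the more than $N^2$ positions read are exceptional. By conservation, its first tracker is $1+O(1/N)$. With $\gamma$ the current stepsize, its first message is
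$$(\ell-\gamma,\ 1/2)+O(1/N).\tag{9}$$
All its positions are within $1+O(1/N)$ of $\ell$, and the last one is $\ell'=\ell+O(1/N)$. Its last $N^2$ shares, and the distances of the corresponding positions from $\ell'$, are exponentially small in $N^2$. The state is thus ready with level $\ell'$.

**Step 2: Restoring the level.** Suppose that some stepsize among the next $2N^2+2$ is below $1-\delta$. Let node $2$ perform that many solo events, and change the scale to $1-\delta$. The state is ready, and its level is at least $1/4-O(1/N)\ge(1-\delta)/4$.

Otherwise, end the round if $\ell'\ge1/4$. In the remaining case, $\ell=1/4+O(1/N)$ and all stepsizes of the round lie in $[1-\delta,1]$. The following values hold up to $O(\delta+1/N)$.

- Node $1$ reads its own message and (9) only. Its estimate is $-1/4$, and its gradient falls from $1$ to $1/4$. Its tracker is $-1/4$, so it sends $(0,-1/8)$.
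- Node $2$ reads this message. Its estimate is $1/8$ and its tracker is $-1/8$.
- Node $2$ performs $2N^2$ solo events. Its final position is $\frac18+\frac18(1+\frac12+\frac14+\cdots)=\frac38$.

All unread positions are within $9/8+O(\delta+1/N)$ of the final one. So the state is ready with level above $1/4$.

The schedule is ordered, rounds have $O(N^2)$ events, and each message is read by the end of the next round. Throughout a round, $q(k)\ge-C\Gamma$. Once $\delta\Gamma<r$, alternate the nodes and let them read all pending messages. ∎

## Appendix B: Proof of Theorem 2(b)

For $\nu=0$, Lemma 1 shows that the estimates move by $O(1)$, which suffices. Let $\nu>0$, $\gamma=K^{\nu-1}$ and $s=K^{-\nu}$. Then $\gamma s=1/K$, and for every $\epsilon>0$ and $U\ge0$,
$$(\gamma U)^\nu=s(U/s)^\nu\le\epsilon U+C_\epsilon s.\tag{10}$$
A nonnegative function $h$ with $\nu$-Hölder gradient satisfies
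$$h(x')\le h(x)+\langle\nabla h(x),x'-x\rangle+C\|x'-x\|^{1+\nu},\qquad\|\nabla h(x)\|\le Ch(x)^{\frac\nu{1+\nu}}.\tag{11}$$
The second inequality follows by minimizing the right side of the first. Write $F_k=f(\bar x(k))-f^\star$ and $G_k=\|\nabla f(\bar x(k))\|$.

**Step 1: The tracking error.** Put $\mu=\sqrt\lambda$ and $U_k=\max_{t\le k}\mu^{k-t}\|y(t)\|$. By Lemma 1(b), both $q(t)$ and $\bar x(t)$ are within $C\gamma\mu^{t-k}U_k$ of $\bar x(k)$ for $t\le k$. So (2) shows that $e(k)=y(k)-\psi_k\nabla f(\bar x(k))$ satisfies
$$\|e(k)\|\le C(\gamma U_k)^\nu+C\lambda^k.$$
Apply this at each $t\le k$, using $U_t\le\mu^{t-k}U_k$ and $G_t\le G_k+C\mu^{t-k}(\gamma U_k)^\nu$. We obtain
$$U_k\le G_k+C(\gamma U_k)^\nu+C\mu^k.$$
Choose $k_0=O(\ln K)$ with $\mu^{k_0}\le s$. For $k\ge k_0$, (10) yields
$$U_k\le C(G_k+s),\qquad\|e(k)\|\le Cs+C(\gamma G_k)^\nu.\tag{12}$$
Combining (10)–(12) with $\bar x(k+1)=\bar x(k)-\hat\gamma(k)y(k)$ gives
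$$F_{k+1}\le F_k-c\gamma G_k^2+C\gamma s^2.\tag{13}$$

**Step 2: Decay of the objective.** Let $D=\max\{1,\max_{k\le K}\|\bar x(k)-x^\star\|\}$. By convexity, $F_k\le DG_k$. Hence $\xi_j=c\gamma F_{k_0+j}/D^2$ satisfies
$$\xi_{j+1}\le\xi_j-\xi_j^2+C/K^2.$$
Take a positive integer $A$ with $A^2-C\ge A$. For large $K$, we have $\xi_j\le1/2\le A/j$ when $1\le j\le2A$. Induction, using monotonicity of $\xi-\xi^2$ on $[0,1/2]$, extends $\xi_j\le A/j$ to all $j\le K-k_0$. Together with (13), this gives
$$F_{k_0+j}\le\frac{CD^2}{\gamma j},\qquad\sum_{J\le j<2J}(\gamma G_{k_0+j})^2\le\frac{CD^2}J,\tag{14}$$
where the sum is truncated at $j=K-k_0$.

**Step 3: Boundedness of $D$.** Consider an exact gradient step from $\bar x(k)$ with stepsize at most $\gamma$. If $G_k$ exceeds a large enough multiple of $s$, then (11) gives $\gamma G_k^2\le2F_k$. The step then does not increase the distance to $x^\star$. Otherwise it increases the distance by at most $C\gamma s$.

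The events up to $k_0$ move $\bar x$ by $O(\gamma\ln K)$. By (12),
$$D\le C+C\gamma\sum_{k_0<k\le K}(\gamma G_k)^\nu.$$
By Hölder's inequality and (14), the block $J\le j<2J$ contributes at most $CD^\nu J^{1-\nu}$ to the sum. Adding dyadic blocks gives
$$D\le C+CD^\nu\gamma K^{1-\nu}=C+CD^\nu.$$
Thus $D\le C$.

Finally, $\|q(k)-\bar x(k)\|\le C\gamma U_k$, so (10)–(12) give $f(q(k))-f^\star\le F_k+C\gamma(G_k^2+s^2)$. Averaging and using (14) yields $\mathcal E_K\le C/(\gamma K)=CK^{-\nu}$. ∎

## Appendix C: Proof of Lemma 6

Let $h_i(x)=f_i(x)-f_i(x^\star)-\langle g_i^\star,x-x^\star\rangle\ge0$, so that $\sum_ih_i=f-f^\star$. Put $H_k=h_{i(k)}(q(k))$. The inequalities (11) hold for each $h_i$. For $\nu=0$, they follow from boundedness of the subgradients.

Since $\langle d(k),q(k)-x^\star\rangle\ge H_k$,
$$\|u(k+1)-x^\star\|^2\le\|u(k)-x^\star\|^2-c\gamma H_k+C\gamma\varepsilon_k\|d(k)\|.$$
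Summing over $1\le k\le K$ gives
$$\sum_kH_k\le\frac C\gamma+C\gamma\sum_k\big(\|d(k)\|^2+\chi\|d(k)\|\big).$$
By (11) and Young's inequality, for every $\epsilon>0$,
$$\gamma\|d(k)\|^2\le\epsilon H_k+C_\epsilon\gamma^{\frac{1+\nu}{1-\nu}},\qquad\gamma\|d(k)\|\le\epsilon H_k+C_\epsilon\gamma^{1+\nu}.$$
Thus $\sum_kH_k$ and $\gamma\sum_k\|d(k)\|^2$ are at most $CZ$, where
$$Z=\frac1\gamma+K\gamma^{\frac{1+\nu}{1-\nu}}+K\chi\gamma^{1+\nu}.$$

Comparing $\|d(k)\|$ with $\gamma^{\nu/(1-\nu)}$ shows that
$$(\gamma\|d(k)\|)^{1+\nu}\le\gamma\|d(k)\|^2+\gamma^{\frac{1+\nu}{1-\nu}}.$$
Young's convolution inequality then gives $\sum_k\varepsilon_k^{1+\nu}\le CZ$.

By (11), $h_i(x')\le2h_i(x)+C\|x'-x\|^{1+\nu}$. For $k>b$, every node has an event $t\in(k-b,k]$, and $\|q(k)-q(t)\|\le C\varepsilon_k$. Therefore
$$f(q(k))-f^\star\le2\sum_{k-b<t\le k}H_t+C\varepsilon_k^{1+\nu}.$$
Averaging gives $\mathcal E_K\le CZ/K$. ∎

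## References

[1] J. Zhang and K. You, "AsySPA: An exact asynchronous algorithm for convex optimization over digraphs," arXiv:1808.04118.

[2] Y. Tian, Y. Sun, and G. Scutari, "Achieving linear convergence in distributed asynchronous multi-agent optimization," arXiv:1803.10359.

[3] J. Zhang and K. You, "Fully asynchronous distributed optimization with linear convergence in directed networks," arXiv:1901.08215.

[4] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Transactions on Automatic Control*, vol. 60, no. 3, 2015.

[5] M. Assran and M. Rabbat, "Asynchronous gradient-push," arXiv:1803.08950.

[6] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM Journal on Optimization*, vol. 27, no. 4, 2017.

[7] S. Zhang, N. Xiao, and X. Liu, "Decentralized stochastic subgradient-based methods for nonsmooth nonconvex optimization," arXiv:2403.11565.

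[8] Q. Tian, L. Chai, and J. Xu, "Exact worst-case convergence rates of distributed gradient tracking methods," arXiv:2607.23601.

[9] F. Wang, Y. He, S. Alghunaim, and K. Yuan, "On the limits of stochastic push-pull over time-varying digraphs," arXiv:2610.32422.

[10] M. T. Hale, A. Nedić, and M. Egerstedt, "Asynchronous multi-agent primal-dual optimization," arXiv:1606.01993.

[11] J. Tsitsiklis, D. Bertsekas, and M. Athans, "Distributed asynchronous deterministic and stochastic gradient optimization algorithms," *IEEE Transactions on Automatic Control*, vol. 31, no. 9, 1986.

[12] Y. Nesterov, "Universal gradient methods for convex optimization problems," *Mathematical Programming*, vol. 152, 2015.

[13] D. Jakovetić, J. Xavier, and J. M. F. Moura, "Fast distributed gradient methods," *IEEE Transactions on Automatic Control*, vol. 59, no. 5, 2014.
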